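# Kernel selection from all sums and products of base kernels: generalization bounds with the optimal exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu and Liao used spectral perturbations of the kernel matrix to bound the generalization error of regularized least squares. Their bound has order $a^2/\sqrt m$, where $m$ is the sample size and $a$ is the ratio of the kernel bound to the regularization parameter. It applies to one kernel fixed in advance. For a kernel selected from an infinite-dimensional family, uniform convergence gives order $\sqrt{a/m}$. We obtain order $a/m+a^{1/4}/\sqrt m$, up to logarithmic factors, simultaneously for all mixtures of products of a fixed number of base kernels. This covers all Gaussian mixtures in any dimension, with no condition on the input distribution. The rate holds for the solution itself whenever its training residuals are of the order of the labels, and always for the clipped solution. A lower bound for Gaussian mixtures on the real line shows that both terms are necessary. The proof rests on a spectral perturbation inequality: along the powers of a kernel, the entropy of the eigenvalues controls the movement of the feature vectors.

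**Keywords** kernel selection, regularized least squares, spectral perturbation, multiple kernel learning, generalization error bound

## 1 Introduction

The kernel of a kernel method is usually chosen with the same data that train the predictor. A generalization bound can justify this choice only if it holds for all candidate kernels at once. We determine the price of this uniformity for regularized least squares, up to logarithmic factors. In this section the labels are bounded by $1$, the kernels are bounded by $\kappa$, the regularization parameter is $\lambda\le\kappa$, and $a=\kappa/\lambda$.

One source of bounds is stability. The theory of Bousquet and Elisseeff [2] was sharpened by Feldman and Vondrák [3] and by Bousquet et al. [4]. Nguyen-Cung and Nguyen [5] removed the last logarithmic factor, and matching lower bounds appear in [5,6]. Liu and Liao [1] defined stability through the eigenvalues of the kernel matrix. Their main result [1, Theorem 2] bounds the gap between risk and empirical error by a quantity of order $a^2/\sqrt m$, and a further spectral criterion followed in [7]. These stability bounds apply once the kernel is fixed. They do not cover an arbitrary selection rule, because such a rule need not be stable. Cortes et al. [8] proved stability for one particular rule that combines finitely many kernels.

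A second source is uniform convergence over a union of balls in reproducing kernel Hilbert spaces. Srebro and Ben-David [9] used the pseudo-dimension of the family, and Cortes et al. [10] treated convex combinations. Ying and Zhou [11] and Ying and Campbell [12] treated Gaussian and general radial kernels. Srebro et al. [13] showed how to handle the squared loss without paying for its Lipschitz constant. These methods allow any selection rule. At constant empirical error, and without spectral assumptions, they give order $\sqrt{a/m}$ at best. To our knowledge, no smaller order was known for the family of radial kernels.

We prove that the correct order is
$$\frac am+\frac{a^{1/4}}{\sqrt m}$$
up to logarithmic factors, for the clipped solution and for every solution with bounded training residuals. The upper bound holds for radial kernels and, more generally, for mixtures of products of a fixed number of base kernels, with no limit on the degree or the number of terms. For $a=m^\alpha$ it gains a power of $m$ for every $0<\alpha<1$. For example, when $\alpha=2/3$ the gap falls from $m^{-1/6}$ to $m^{-1/3}$.

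The gain comes from studying the set of solutions, which is much smaller than the union of the balls containing them. Starting from an entropy inequality of Buscemi et al. [14], we show that about $\sqrt a$ monomials suffice to approximate any regularized kernel matrix of the family. Our contributions are this estimate, the resulting generalization bound and the matching lower bound. Borrowed tools are credited where they are used.

Section 2 fixes the notation. Section 3 states the spectral perturbation inequality and the upper and lower bounds. Section 4 derives guarantees for kernel selection criteria, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

Let $S=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, be drawn independently from a distribution $P$ on $\mathcal X\times[-M,M]$. For a kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$, put
$$f_{S,K}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1}$$
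Its risk and empirical error are
$$R(S,K)=\mathbb E_{(x,y)}(f_{S,K}(x)-y)^2,\qquad R_{\rm emp}(S,K)=\frac1m\sum_{i=1}^m(f_{S,K}(x_i)-y_i)^2.$$
We write $\bar R$ and $\bar R_{\rm emp}$ for the same quantities when the predictions are clipped to $[-M,M]$. Clipping never increases the loss.

A *base kernel* is a kernel $G$ with $G(x,x)\le1$ for all $x$. Its *exponent set* is $T=\{0,1,2,\dots\}$. If $G\ge0$ and all its positive powers are kernels, we may take $T=[0,\infty)$ instead. Powers of kernels and of kernel matrices are entrywise, and $G^0\equiv1$. For base kernels $G_1,\dots,G_p$ and $\tau\in T_1\times\dots\times T_p$, we call $G^\tau=G_1^{\tau_1}\cdots G_p^{\tau_p}$ a *monomial*. The candidate family is
$$\mathcal K=\Big\{\int G^\tau\,d\mu(\tau):\ \mu\text{ is a nonnegative measure of total mass at most }\kappa\Big\}.\tag{2}$$

If the base kernels have unit diagonal, $\mathcal K$ contains every kernel bounded by $\kappa$ that is built from them by sums, products and positive scalings. The case $p=1$ already includes the following examples.

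- For $G=\exp(-\|x-x'\|^2)$ we get all Gaussian mixtures. By Schoenberg's theorem [15], these are the continuous radial kernels that are positive semidefinite in every dimension.
- For $G=(1+x\cdot x')/(1+r^2)$ on a ball of radius $r$, we get the mixtures of scaled polynomial kernels of all degrees.
- Any single kernel with $K(x,x)\le\kappa$ is covered by $G=K/\kappa$. This is the setting of [1].

Throughout,
$$a=\max\{1,\kappa/\lambda\},\qquad L=\ln(2m),$$
and $C$ denotes a constant that depends only on $p$ and may change between occurrences. The eigenvalues of a symmetric matrix $A$, in decreasing order, are $\sigma_j(A)$. As usual, suprema are assumed measurable.

## 3 Generalization error bounds

We begin with the spectral inequality, and then state the generalization bound and its converse.

### 3.1 Spectral perturbation along the powers of a kernel

Liu and Liao perturb the kernel matrix by deleting an example. To compare candidate kernels, we perturb the exponent. We divide each exponent set into *chains*: $[0,\infty)$ is one chain, and $\{0,1,2,\dots\}$ consists of an even chain and an odd chain. Thus $(s'-s)/2\in T$ whenever $s\le s'$ lie in one chain.

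**Definition 1.** Let $G$ have unit diagonal. Fix points $x_1,\dots,x_n$ and positive weights $\pi_i$ with sum one, and let $\rho_s=[\sqrt{\pi_i\pi_j}\,G(x_i,x_j)^s]_{i,j}$. The *spectral entropy perturbation* from $s$ to $s'$ is $H(\rho_{s'})-H(\rho_s)$, where
$$H(\rho)=-\sum_j\sigma_j(\rho)\ln\sigma_j(\rho)\in[0,\ln n].$$

Here $H$ is the von Neumann entropy. Its behavior under products of kernels was studied by Sanchez Giraldo et al. [16].

**Theorem 1.** *(i) In the setting of Definition 1, if $s\le s'$ lie in one chain, then the matrix square roots satisfy*
$$\|\sqrt{\rho_s}-\sqrt{\rho_{s'}}\|_F^2\le H(\rho_{s'})-H(\rho_s).$$
*(ii) Let $G$ be any base kernel, with points and weights as above. There are vectors $\phi_s(i)\in\mathbb R^n$ with $\langle\phi_s(i),\phi_s(j)\rangle=G(x_i,x_j)^s$ such that every sequence $s_0<\dots<s_k$ in a chain satisfies*
$$\sum_{j=1}^k\sum_{i=1}^n\pi_i\|\phi_{s_j}(i)-\phi_{s_{j-1}}(i)\|_2^2\le1+\ln n.$$

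*Proof.* See Appendix A. Part (i) is an application of [14, Theorem 1].

The feature vectors therefore have only a logarithmic amount of squared movement over the whole range of exponents.

**Remark 1.** The proof in [1, Appendix A] bounds the operator norm of the change caused by deleting an example by the largest change of an eigenvalue. That step fails in general: for the all-ones matrix the first quantity is at least $\sqrt m$ and the second is $1$. We do not use the theorems of [1].

### 3.2 Generalization error bounds for all candidate kernels

For $B\ge0$, measure the part of the training residuals that exceeds $B$ by
$$E_B(S,K)=\Big(\frac1m\sum_{i=1}^m\big(|y_i-f_{S,K}(x_i)|-B\big)_+^2\Big)^{1/2}.$$
This is computable from the data. It vanishes at $\hat B=\max_i|y_i-f_{S,K}(x_i)|$.

**Theorem 2.** *Fix a nonempty $\mathcal K_0\subseteq\mathcal K$, finite or infinite, and $\delta\in(0,1)$. Put*
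$$t=\ln\frac e\delta,\qquad \Pi=\min\big\{\ln|\mathcal K_0|,\ \sqrt a\,L^{4+3p/2}\big\},\qquad \Delta=\frac{a(L^4+t)}m.$$
*With probability at least $1-\delta$, for all $K\in\mathcal K_0$ and all $B\ge0$,*
$$|R(S,K)-R_{\rm emp}(S,K)|\le C\Big(MB\sqrt{\frac{\Pi+t}m}+ME_B(S,K)\sqrt\Delta+M^2\Delta\Big),\tag{3}$$
$$|\bar R(S,K)-\bar R_{\rm emp}(S,K)|\le CM^2\Big(\sqrt{\frac{\Pi+t}m}+\Delta\Big).\tag{4}$$

*Proof.* See Appendix B.

Take $\mathcal K_0=\mathcal K$ and $B=\hat B$. Omitting logarithms, every kernel of the family satisfies
$$R(S,K)\le R_{\rm emp}(S,K)+\tilde O\Big(\frac{M\hat B\,a^{1/4}}{\sqrt m}+\frac{M^2a}m\Big),$$
however it was selected. By (4), the clipped solution satisfies the same bound with $M$ in place of $\hat B$. The choice $B=0$ gives a gap of at most $C(M\sqrt{R_{\rm emp}\Delta}+M^2\Delta)$. Hence (3) also contains the rate obtained from [12,13], up to logarithms.

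For a single kernel we have $\Pi=0$, and the gap is at most $C(M\hat B\sqrt{t/m}+M^2\Delta)$ with an absolute constant. The coefficient of $m^{-1/2}$ in [1, Theorem 2] has order $M^2a^2$. Here it has order $M\hat B$, which never exceeds $2M^2\sqrt a$. The coefficient of $1/m$ is linear in $a$, whereas the standard uniform stability estimate for (1) has order $M^2a^2/m$ [2].

### 3.3 A matching lower bound

**Theorem 3.** *Let $\mathcal K$ be the family of Gaussian mixtures on $\mathbb R$ of mass at most $\kappa$, and let $8\le a\le m$. There is a distribution on $\mathbb R\times\{-M,M\}$ such that, with probability at least $1/20$, some $K\in\mathcal K$ has $\hat B\le3M$ and*
$$\min\big\{R(S,K)-R_{\rm emp}(S,K),\ \bar R(S,K)-\bar R_{\rm emp}(S,K)\big\}\ge cM^2\Big(\frac am+\frac{a^{1/4}}{\sqrt m}\Big),$$
*where $c>0$ is an absolute constant.*

*Proof.* See Appendix C.

At fixed confidence, the powers of $a$ and $m$ in Theorem 2 are therefore optimal. The dependence of (3) on the residuals is also necessary. Remark 3 in Appendix C gives a single kernel whose unclipped gap is at least of order $M^2\sqrt{a/m}$.

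## 4 Kernel selection criterion

Let $\mathbf K$ be the kernel matrix of $S$, and let $\mathbf K^i$ be obtained by setting its $i$th row and column to zero. The criterion in [1, Eq. (2)] is
$${\rm SPS}(K)=R_{\rm emp}(S,K)+\frac1{m^2}\sum_{i,j}|\sigma_j(\mathbf K)-\sigma_j(\mathbf K^i)|.$$
Theorem 2 gives guarantees for minimizing either this criterion or the clipped empirical error over an infinite family. Denote the right sides of (3) and (4) by $\Lambda(K,B)$ and $\bar\Lambda$.

**Theorem 4.** *We have ${\rm SPS}(K)=R_{\rm emp}(S,K)+{\rm tr}(\mathbf K)/m^2$. Suppose that $K_1$ minimizes $\bar R_{\rm emp}$ and $K_2$ minimizes ${\rm SPS}$ over $\mathcal K_0$, each to within $\eta$. On the event of Theorem 2,*
$$\bar R(S,K_1)\le\inf_{K\in\mathcal K_0}\bar R(S,K)+2\bar\Lambda+\eta,$$
$$\bar R(S,K_2)\le\inf_{K\in\mathcal K_0,\,B\ge0}\{R(S,K)+\Lambda(K,B)\}+\bar\Lambda+\frac\kappa m+\eta.$$

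*Proof.* Cauchy interlacing gives $\sigma_j(\mathbf K)\ge\sigma_j(\mathbf K^i)$. The sum over $j$ therefore equals ${\rm tr}\,\mathbf K-{\rm tr}\,\mathbf K^i=K(x_i,x_i)$, which proves the identity. The first inequality follows by applying (4) to $K_1$ and to $K$. For the second, the penalty lies in $[0,\kappa/m]$, so
$$\bar R(S,K_2)-\bar\Lambda\le\bar R_{\rm emp}(S,K_2)\le R_{\rm emp}(S,K_2)\le R_{\rm emp}(S,K)+\kappa/m+\eta.$$
Now apply (3) to $K$. ∎

**Remark 2.** Multiplying $K$ by $\lambda/\lambda'$ has the same effect as replacing $\lambda$ by $\lambda'$. For $\mathcal K_0=\mathcal K$, Theorem 2 thus also covers every data-dependent regularization parameter $\lambda'\ge\lambda$.

## 5 Conclusion

Over all mixtures of products of a fixed number of base kernels, the worst-case generalization gap of regularized least squares has order $a/m+a^{1/4}/\sqrt m$ up to logarithms, when predictions are clipped or training residuals are bounded. The second term is the price of selecting the kernel.

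We have not optimized the logarithms or the dependence on $p$. When $a$ grows only like a power of $\ln m$, earlier bounds may be smaller. Theorem 3 concerns bounds valid for every selection rule, and it leaves open whether a specially designed rule can have smaller regret than Theorem 4 guarantees.

## Appendix A Proof of Theorem 1

(i) Let $\mathcal N$ be entrywise multiplication by the kernel matrix of $G^{(s'-s)/2}$. By the Schur product theorem, $\mathcal N$ is a positive linear map. It preserves the identity and the trace, and it is self-adjoint for the trace inner product. Moreover $\rho_{s'}=\mathcal N^2\rho_s$.

Let $\rho$ be positive definite with trace one, and put $\rho'=\mathcal N^2\rho$. The operator Jensen inequality [17] states that $\mathcal N(\ln A)\preceq\ln\mathcal N(A)$ for $A\succ0$. As in [14], it gives
$$H(\mathcal N\rho)=-{\rm tr}\big(\rho\,\mathcal N(\ln\mathcal N\rho)\big)\ge-{\rm tr}(\rho\ln\rho').$$
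Let $(\alpha_i,u_i)$ and $(\beta_j,v_j)$ be orthonormal eigensystems of $\rho$ and $\rho'$. Since $\alpha\ln(\alpha/\beta)\ge2\alpha-2\sqrt{\alpha\beta}$,
$$H(\mathcal N\rho)-H(\rho)\ge\sum_{i,j}\langle u_i,v_j\rangle^2\alpha_i\ln\frac{\alpha_i}{\beta_j}\ge2-2\,{\rm tr}(\sqrt\rho\sqrt{\rho'})=\|\sqrt\rho-\sqrt{\rho'}\|_F^2.$$
In particular $\mathcal N$ never decreases $H$, so $H(\rho')\ge H(\mathcal N\rho)$. This proves (i) for positive definite $\rho$. The general case follows by continuity.

(ii) Put $d_i=G(x_i,x_i)^{1/2}$. Define $\tilde G_{ij}=G(x_i,x_j)/(d_id_j)$ if $d_id_j>0$, and $\tilde G_{ij}=\mathbf 1\{i=j\}$ otherwise. For $s\in T$, the entrywise power $\tilde G^s$ is positive semidefinite with unit diagonal. Form $\rho_s$ from $\tilde G$, and let $\tilde\phi_s(i)$ be the $i$th column of $\sqrt{\rho_s}$ divided by $\sqrt{\pi_i}$. These are unit vectors with Gram matrix $\tilde G^s$.

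The vectors $\phi_s(i)=d_i^s\tilde\phi_s(i)$, with $0^0=1$, have the required inner products, and
$$\|\phi_s(i)-\phi_{s'}(i)\|_2^2=(d_i^s-d_i^{s'})^2+d_i^sd_i^{s'}\|\tilde\phi_s(i)-\tilde\phi_{s'}(i)\|_2^2.$$
Along an increasing sequence the first terms sum to at most $1$, because $d_i^s$ is monotone in $s$ and lies in $[0,1]$. By (i), the $\pi$-weighted second terms are bounded by a telescoping sum, which is at most $\ln n$. ∎

## Appendix B Proof of Theorem 2

Divide the labels by $M$, and divide both the kernels and $\lambda$ by $a\lambda$. We may then assume that $M=1$, that $\lambda=1/a$, and that the measures in (2) have mass at most one.

### B.1 Notation and standard tools

Put $n=2m$, so that $L=\ln n$. Until the last step, we fix $n$ examples and identify functions with their vectors of values. Products, squares and absolute values of vectors are coordinatewise. Boldface denotes kernel matrices on these $n$ points, and now $\rho_K=\mathbf K/n$ and $\rho_\tau=\mathbf G^\tau/n$.

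Let $\xi_1,\dots,\xi_m$ be independent uniform signs. The set $S$ receives example $i$ if $\xi_i=1$ and example $m+i$ otherwise. The remaining examples form $S'$. Put
$$\mathsf Av=\frac1n\sum_{i=1}^nv_i,\qquad\mathsf Dv=\frac1n\sum_{i=1}^m\xi_i(v_i-v_{m+i}).$$
The averages of $v$ over $S$ and $S'$ are $(\mathsf A+\mathsf D)v$ and $(\mathsf A-\mathsf D)v$. Write $\|v\|_n^2=\mathsf A(v^2)$ and $\|v\|_S^2=(\mathsf A+\mathsf D)(v^2)$.

Let $N$ and $N_\infty$ denote covering numbers in $\|\cdot\|_n$ and $\|\cdot\|_\infty$, with arbitrary centers, and put
$$J(V)=\int_{n^{-1/2}}^1\sqrt{\ln N(V,\epsilon)}\,d\epsilon.$$
We use three facts.

*Chaining.* If $\|v\|_n\le1$ on $V$ and $t'\ge1$, then with probability at least $1-e^{-t'}$,
$$\sup_{v\in V}|\mathsf Dv|\le C\big(J(V)+\sqrt{t'}\big)/\sqrt n.\tag{5}$$
Indeed, $\mathsf Dv$ is sub-Gaussian with variance proxy $2\|v\|_n^2/n$. Apply the tail form of Dudley's inequality [18, Theorem 8.1.6] to a maximal $3n^{-1/2}$-separated subset of $V$, and use $|\mathsf Dv|\le\|v\|_n$ for the approximation error.

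*Matrix Chernoff inequality* [19, Theorem 1.1]. Let $Y_1,\dots,Y_q$ be independent $n\times n$ matrices with $0\preceq Y_k\preceq bI$ and $\mathbb EY_k=I$. For $0<\epsilon<1$,
$$\Pr\Big\{\Big\|\frac1q\sum_kY_k-I\Big\|_{\rm op}>\epsilon\Big\}\le2n\,e^{-q\epsilon^2/(3b)}.\tag{6}$$

*Monotone families.* Let $(v_s)$ be vectors of norm at most one, in $\|\cdot\|_n$ or $\|\cdot\|_F$. Suppose that each coordinate keeps its sign and has nonincreasing absolute value as $s$ grows. Then $\|v_s-v_{s'}\|^2\le\|v_s\|^2-\|v_{s'}\|^2$ for $s\le s'$. Grouping the vectors by $\lfloor\|v_s\|^2/\epsilon^2\rfloor$ shows that the family contains an $\epsilon$-net of size at most $1+\epsilon^{-2}$.

### B.2 The union of the unit balls

**Lemma B1.** *There are sets $T_l'\subseteq T_l$ with $0\in T_l'$ and $|T_l'|\le Cn^4$ such that the following holds with $T'=\prod_lT_l'$. For every $K\in\mathcal K$ there are weights $\mu_\tau\ge0$ on $T'$, with sum at most one, for which $\rho_\mu=\sum_\tau\mu_\tau\rho_\tau$ satisfies $\|\rho_K-\rho_\mu\|_F\le n^{-2}$.*

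*Proof.* On each chain the matrices $\mathbf G_l^s/n$ form a monotone family. Take nets of radius $1/(pn^2)$ and add the exponent $0$. All kernel entries lie in $[-1,1]$, so rounding the $p$ exponents one at a time changes $\rho_\tau$ by at most $n^{-2}$. Push the mixing measure forward under this rounding. ∎

Let $\mathcal B$ be the set of vectors $(f(x_i))_{i\le n}$ such that $\|f\|_K\le1$ for some $K\in\mathcal K$. Their entries lie in $[-1,1]$. The next proof follows Zhang's method of deriving covers from mistake bounds [20].

**Lemma B2.** *For all $\epsilon>0$, $\ln N_\infty(\mathcal B,\epsilon)\le CL^2/\epsilon^2$.*

*Proof.* Put $A_\tau=\mathbf G^\tau+I$ and
$$F(v)=\ln\sum_{\tau\in T'}\cosh\sqrt{v^{\rm T}A_\tau v}.$$
The Hessian of $x\mapsto\cosh\|x\|_2$ is at most $(\cosh\|x\|_2)I$, and $(A_\tau)_{ii}\le2$. Hence $\partial_i^2F\le2$.

Fix $f\in\mathcal B$. By Lemma B1,
$$v^{\rm T}f\le\sqrt{v^{\rm T}\mathbf Kv}\le\max_{\tau\in T'}\sqrt{v^{\rm T}A_\tau v}\le F(v)+\ln2.$$
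Start from $v=0$. While some $i$ has $|f_i-\partial_iF(v)|>\epsilon$, move $v_i$ by $\epsilon/2$ in the direction of $f_i-\partial_iF(v)$. Each move increases $v^{\rm T}f-F(v)$ by at least $\epsilon^2/4$. This quantity starts at $-\ln|T'|$ and never exceeds $\ln2$. The procedure therefore stops within $k=\lfloor4\ln(2|T'|)/\epsilon^2\rfloor$ moves.

At that point $\|f-\nabla F(v)\|_\infty\le\epsilon$. At most $(2n+1)^k$ vectors $v$ can be reached, which proves the lemma. ∎

### B.3 The set of solutions

Let $f_K$ be the regularized least squares solution on all $n$ examples. Its residual vector is
$$e_K=y-f_K=\lambda(\rho_K+\lambda I)^{-1}y,\qquad\|e_K\|_n\le1.$$
We bound the covering numbers of $\mathcal E=\{e_K:K\in\mathcal K_0\}$. The first lemma combines Theorem 1 with the dyadic decomposition of Rademacher and Menshov.

**Lemma B3.** *There are a number $1\le\Gamma\le CL^{3p}$, finitely many matrices $\Psi_r$ with $\sum_r\|\Psi_r\|_F^2\le\Gamma$, and vectors $c_\tau$ with $\|c_\tau\|_2\le1$, such that*
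$$\rho_\tau=\Phi_\tau\Phi_\tau^{\rm T},\qquad\Phi_\tau=\sum_rc_{\tau r}\Psi_r\qquad(\tau\in T').$$

*Proof.* First fix one base kernel $G_l$ and positive weights $\pi$ with sum one. Let $s_0<\dots<s_k$ be the elements of $T_l'$ in one chain, and choose $d\le CL$ with $k<2^d$. Using the features of Theorem 1(ii), list the map $\phi_{s_0}$ and all increments
$$\phi_{s_{(j+1)2^b}}-\phi_{s_{j2^b}},\qquad 0\le b<d,\quad j\ge0,\quad(j+1)2^b\le k.$$
By binary expansion, each $\phi_{s_j}$ is a sum of at most $d+1$ listed maps. By Theorem 1(ii), applied once for each $b$, the $\pi$-weighted squared norms of the listed maps total at most $1+d(1+\ln n)$.

Multiply the maps by $\sqrt{d+1}$, divide the coefficients by $\sqrt{d+1}$, and concatenate the lists of the at most two chains. We obtain maps $\psi_r^{(l)}$ and vectors $c_s^{(l)}$ of norm at most one with two properties. For each $s\in T_l'$, the vectors $\sum_rc_{sr}^{(l)}\psi_r^{(l)}(i)$ have Gram matrix $\mathbf G_l^s$. Also,
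$$\sum_i\pi_i\,\omega_l(i)\le CL^3,\qquad\text{where }\omega_l(i)=\sum_r\|\psi_r^{(l)}(i)\|_2^2.$$
The exponent $0$ and the Cauchy–Schwarz inequality give $\omega_l(i)\ge1$.

Carry out this construction for $l=1,\dots,p$ in turn. At stage $l$, take $\pi_i$ proportional to $\omega_1(i)\cdots\omega_{l-1}(i)$. By induction,
$$\frac1n\sum_i\omega_1(i)\cdots\omega_p(i)\le(CL^3)^p.$$
Finally, put $c_\tau=\bigotimes_lc^{(l)}_{\tau_l}$, and let the $i$th row of $\Psi_{(r_1,\dots,r_p)}$ be $n^{-1/2}\bigotimes_l\psi^{(l)}_{r_l}(i)$. Inner products and norms multiply under tensor products, so these have the stated properties. ∎

The next lemma is the source of the exponent $1/4$.

**Lemma B4.** *Let $\mu$ be nonnegative weights on $T'$ with sum at most one. There are numbers $w_\tau\ge0$, for $\tau$ in the support of $\mu$, such that*
$$\rho_\tau\preceq w_\tau(\rho_\mu+\lambda I),\qquad\sum_\tau\mu_\tau w_\tau\le2\sqrt{a\Gamma}.$$

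*Proof.* Apply the same orthogonal transformation in the index $r$ to $(\Psi_r)$ and to every $c_\tau$. This leaves $\Phi_\tau$ unchanged. We may thus assume that the $\Psi_r$ are orthogonal in the Frobenius inner product and have nonincreasing norms. Then $\|\Psi_r\|_F^2\le\Gamma/r$. With $k=\lfloor\sqrt{a\Gamma}\rfloor$, it follows that
$$\Big\|\Phi_\tau-\sum_{r\le k}c_{\tau r}\Psi_r\Big\|_F^2\le\frac\Gamma{k+1}.\tag{7}$$

Let $(b_j)$ be an orthonormal basis, in $L^2(\mu)$, of the span of the $k$ functions $\tau\mapsto c_{\tau r}$, $r\le k$. Project each entry of $\tau\mapsto\Phi_\tau$ on this span:
$$\Phi_\tau=\sum_jb_j(\tau)\hat\Phi_j+\Xi_\tau,\qquad\hat\Phi_j=\sum_\tau\mu_\tau b_j(\tau)\Phi_\tau.$$
The projection is a best approximation, so (7) gives $\sum_\tau\mu_\tau\|\Xi_\tau\|_F^2\le\Gamma/(k+1)$. For $v\in\mathbb R^n$, Bessel's inequality gives
$$\sum_j\|\hat\Phi_j^{\rm T}v\|_2^2\le\sum_\tau\mu_\tau\|\Phi_\tau^{\rm T}v\|_2^2=v^{\rm T}\rho_\mu v.$$
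Consequently,
$$\|\Phi_\tau^{\rm T}v\|_2\le\Big(\sum_jb_j(\tau)^2\Big)^{1/2}(v^{\rm T}\rho_\mu v)^{1/2}+\|\Xi_\tau\|_F\|v\|_2.$$
By Cauchy–Schwarz, the matrix inequality holds with $w_\tau=\sum_jb_j(\tau)^2+a\|\Xi_\tau\|_F^2$. The $\mu$-weighted sum of these numbers is at most $k+a\Gamma/(k+1)\le2\sqrt{a\Gamma}$. ∎

We now sample monomials by importance, as in spectral sparsification [21,22], and count the possible outcomes, as in Maurey's empirical method.

**Lemma B5.** *If $a\le n$, then $J(\mathcal E)\le C\sqrt\Pi$.*

*Proof.* Clearly $J(\mathcal E)\le\sqrt{\ln|\mathcal K_0|}$. For the other bound, fix $K$ and $n^{-1/2}\le\epsilon<1$. Take $\mu$ from Lemma B1 and put $A=\rho_\mu+\lambda I$. The resolvent identity gives
$$\|e_K-\lambda A^{-1}y\|_n\le an^{-2}\le\epsilon/2.$$

Since $\rho_\tau\preceq I\preceq nA$, we may replace $w_\tau$ in Lemma B4 by $\min\{n,\lfloor w_\tau\rfloor+1\}$. Then $w_\tau\in\{1,\dots,n\}$ and
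$$\sum_\tau\mu_\tau w_\tau\le W:=1+2\sqrt{a\Gamma}.$$
Let $X$ equal $W\rho_\tau/w_\tau$ with probability $\mu_\tau w_\tau/W$, and $0$ with the remaining probability. Then $Y=A^{-1/2}(X+\lambda I)A^{-1/2}$ has mean $I$ and satisfies $0\preceq Y\preceq(W+1)I$.

Apply (6) with accuracy $\epsilon/2$ and $q=\lceil12(W+1)\ln(4n)/\epsilon^2\rceil$. The failure probability is at most $1/2$. Hence there are values $X_1,\dots,X_q$ for which $\tilde A=\lambda I+q^{-1}\sum_kX_k$ satisfies
$$(1-\epsilon/2)A\preceq\tilde A\preceq(1+\epsilon/2)A.$$
Inverting gives $-\frac\epsilon2\tilde A^{-1}\preceq A^{-1}-\tilde A^{-1}\preceq\frac\epsilon2\tilde A^{-1}$. As $\lambda\tilde A^{-1}\preceq I$, we conclude that $\|e_K-\lambda\tilde A^{-1}y\|_n\le\epsilon$.

Each $X_k$ belongs to a set of at most $n|T'|+1$ matrices that does not depend on $K$. Therefore
$$\ln N(\mathcal E,\epsilon)\le q\ln(n|T'|+1)\le C\sqrt a\,L^{2+3p/2}/\epsilon^2.$$
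Integration gives $J(\mathcal E)\le Ca^{1/4}L^{2+3p/4}$. ∎

### B.4 Completion of the proof

Fix any $t\ge1$. Steps 1–4 compare the errors on $S$ and $S'$, on the intersection of three events that each have probability at least $1-e^{-t}/3$.

**Step 1. Squares.** This localization follows the idea of [13]. Let
$$\mathcal V=\{(|\beta y+\sqrt a\,g|-B)_+:\ |\beta|\le1,\ g\in\mathcal B,\ B\ge0\}.$$
Its elements have entries in $[0,2\sqrt a]$, and only $B\le2\sqrt a$ matters. Lemma B2, together with grids for $\beta$ and $B$, gives $\ln N_\infty(\mathcal V,\sqrt a\,\epsilon)\le CL^2/\epsilon^2$ for $\epsilon\le1$.

For $r>0$, put $V_r=\{v^2/(4r\sqrt a):v\in\mathcal V,\ \|v\|_n\le r\}$. Its elements have norm at most $1/2$. If $\|v\|_n,\|v'\|_n\le r$, then $\|v^2-v'^2\|_n\le2r\|v-v'\|_\infty$. Hence $N(V_r,\epsilon)\le N_\infty(\mathcal V,\sqrt a\,\epsilon)$, and $J(V_r)\le CL^2$.

Apply (5) with $t'=t+\ln(3n)$ to the at most $n$ radii $r=2^j\sqrt{a/n}$, $0\le j\le\lceil\log_2(2\sqrt n)\rceil$. On the resulting first event,
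$$|\mathsf D(v^2)|\le\theta(\|v\|_n+\theta)\quad\text{for all }v\in\mathcal V,\tag{8}$$
where $\theta=C_0\sqrt\Delta$ and $C_0\ge1$ depends only on $p$. Since $\|v\|_n^2=\|v\|_S^2-\mathsf D(v^2)$, we also have
$$\|v\|_n\le\|v\|_S+2\theta\quad\text{for all }v\in\mathcal V.\tag{9}$$

For $K\in\mathcal K_0$, put $u=y-f_{S,K}$. Comparison with $f=0$ in (1) gives $\|u\|_S\le1$ and $\|f_{S,K}\|_K\le\sqrt a$. Likewise $\|f_K\|_K\le\sqrt a$. Thus $|u|\in\mathcal V$, and $\|u\|_n\le1+2\theta$.

Let $\bar u$ be the residual after clipping. If $\theta>1$, then $|\mathsf D(u^2)|$ and $|\mathsf D(\bar u^2)|$ are at most $9\theta^2$, which already gives (11) and (12) below. We therefore assume $\theta\le1$. In particular $a\le n$, so Lemma B5 applies.

**Step 2. Comparison with $f_K$.** Put $h=f_{S,K}-f_K$, so that $e_K=u+h$. The two optimality conditions, tested against $h$, are
$$(\mathsf A+\mathsf D)(uh)=\lambda\langle f_{S,K},h\rangle_K,\qquad\mathsf A(e_Kh)=\lambda\langle f_K,h\rangle_K.$$
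Subtracting gives
$$\zeta^2:=\|h\|_n^2+\lambda\|h\|_K^2=\mathsf D(uh).$$
If $\zeta>0$, then $g=h/\zeta$ has $\|g\|_n\le1$ and $\|g\|_K\le\sqrt a$. The vectors $v_\pm=|u\pm g|/2$ therefore lie in $\mathcal V$ and have norm at most $2$. By (8),
$$\zeta=\mathsf D(ug)=\mathsf D(v_+^2)-\mathsf D(v_-^2)\le6\theta.$$
Since $e_K^2-u^2=2uh+h^2$, we obtain
$$\|h\|_n\le6\theta,\qquad h\in6\theta\sqrt a\,\mathcal B,\qquad|\mathsf D(e_K^2)-\mathsf D(u^2)|\le3\zeta^2\le108\theta^2.\tag{10}$$

**Step 3. The squared loss.** Write $s^2=\chi_B(s)+(|s|-B)_+^2$, where $\chi_B$ is the Huber function. For $B>0$, the function $\chi_B(s)/(2B)$ is $1$-Lipschitz in $s$, is nonincreasing in $B$, and lies between $0$ and $|s|$.

Let $V=\{\chi_B(e)/(6B):e\in\mathcal E,\ B>0\}$. Choose a $2\epsilon$-net inside $\mathcal E$ with at most $N(\mathcal E,\epsilon)$ points. At each of its points $e$, the vectors $\chi_B(e)/(2B)$ form a monotone family. Hence
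$$N(V,\epsilon)\le(1+\epsilon^{-2})N(\mathcal E,\epsilon).$$
By (5) and Lemma B5, on a second event,
$$|\mathsf D\chi_B(e_K)|\le CB\sqrt{(\Pi+t)/n}\quad\text{for all }K\in\mathcal K_0,\ B\ge0.$$
The case $B=0$ is trivial because $\chi_0=0$.

Next, both $v=(|e_K|-B)_+$ and $(|u|-B)_+$ lie in $\mathcal V$. By (9) and (10),
$$\|v\|_n\le\|(|u|-B)_+\|_n+\|h\|_n\le E_B(S,K)+8\theta.$$
So (8) gives $|\mathsf D(v^2)|\le\theta E_B(S,K)+9\theta^2$. Adding the two parts and using (10),
$$|\mathsf D(u^2)|\le C\Big(B\sqrt{\frac{\Pi+t}m}+E_B(S,K)\sqrt\Delta+\Delta\Big).\tag{11}$$

**Step 4. The clipped loss.** By (10), the vector $\bar u^2/8$ belongs to
$$V=\big\{\tfrac18\big(y-{\rm clip}(y-e+h)\big)^2:\ e\in\mathcal E,\ h\in6\theta\sqrt a\,\mathcal B\big\}.$$
This set does not depend on the signs. The clipped loss is bounded by $4$ and is $4$-Lipschitz in the prediction. Therefore
$$N(V,\epsilon)\le N(\mathcal E,\epsilon)\,N_\infty(6\theta\sqrt a\,\mathcal B,\epsilon).$$
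Lemmas B2 and B5 give $J(V)\le C\sqrt\Pi+C\theta\sqrt a\,L^2$. Since $\sqrt a\,L^2/\sqrt n\le\theta$, inequality (5) gives, on a third event,
$$|\mathsf D(\bar u^2)|\le C\Big(\sqrt{\frac{\Pi+t}m}+\Delta\Big).\tag{12}$$

**Step 5. From $S'$ to the risk.** Now draw the $n$ examples independently from $P$. Then $S$ and $S'$ are independent samples from $P$. The error on $S'$ minus the error on $S$ equals $-2\mathsf D(u^2)$, or $-2\mathsf D(\bar u^2)$ after clipping.

Take $t=\ln(e/\delta)$. Let $Z$ be the supremum, over $K$, $B$ and the two inequalities (11) and (12), of the left side divided by the right side. Replacing $t$ by $st$, with $s\ge1$, multiplies each right side by at most $s$. Steps 1–4 therefore give $\Pr\{Z>s\}\le e^{-st}$ for all $s\ge1$. It follows that
$$\mathbb E(Z-1)_+\le e^{-t}/t\le\delta.$$
By Markov's inequality, $\mathbb E[Z\mid S]\le2$ with probability at least $1-\delta$.

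The right sides of (11) and (12) depend on the data only through $S$. Given $S$, the error on $S'$ has mean $R(S,K)$, or $\bar R(S,K)$ after clipping. Jensen's inequality now yields (3) and (4) simultaneously for all $K$ and $B$. ∎

## Appendix C Proof of Theorem 3

By scaling, take $M=\kappa=1$ and $\lambda=1/a$. Write ${\rm gap}(f)$ for the risk of $f$ minus its empirical error. We need two observations.

First, let $f_{P,K}$ minimize the risk plus $\lambda\|f\|_K^2$. Adding the inequalities that express the optimality of $f_{P,K}$ and of $f_{S,K}$ cancels the penalties and gives
$${\rm gap}(f_{S,K})\ge{\rm gap}(f_{P,K})\quad\text{for all }S\text{ and }K.\tag{13}$$

Second, a centered binomial variable $X$ with variance $v\ge1/2$ has $\mathbb EX^4\le3v^2+v\le5v^2$. Hölder's inequality then gives
$$\mathbb E|X|\ge\sqrt{v/5}.\tag{14}$$

**A finite model.** Let $q=\lfloor\sqrt{a/2}\rfloor\ge2$, and let $D$ be a large integer. Draw $x=(j,s,d)$ uniformly from $\{1,\dots,q\}\times\{-1,1\}\times\{1,\dots,D\}$, and put $y=s$. The points with first coordinate $j$ form *block $j$*.

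For $1\le k\le q+1$, define a partition $\mathcal P_k$ block by block. Block $j$ is one cell if $k<j$, is split according to $s$ if $k=j$, and is split into single points if $k>j$. Each partition refines the previous one. Let $U_k(x,x')$ be the indicator that $x$ and $x'$ share a cell of $\mathcal P_k$. We use the kernel $U_{q+1}$ and the kernels
$$U_I=\frac1q\sum_{k\in I}U_k,\qquad I\subseteq\{1,\dots,q\}.$$

**The solutions are bounded by one.** For $K=\sum_k\mu_kU_k$,
$$\|f\|_K^2=\min\sum_{k:\mu_k>0}\frac1{\mu_k}\sum_{A\in\mathcal P_k}f_k(A)^2,$$
where the minimum is over decompositions $f=\sum_{k:\mu_k>0}f_k$ with $f_k$ constant on the cells of $\mathcal P_k$. Take an optimal decomposition and clip each of its partial sums to $[-1,1]$. The new increments are still constant on the cells of $\mathcal P_k$, and their absolute values do not increase. Thus clipping increases neither the norm nor the empirical error. The minimizer in (1) is unique, so $|f_{S,K}|\le1$.

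**The term $a/m$.** For $U_{q+1}$, the solution vanishes at unsampled points. At sampled points its residual is at most $(1+a/m)^{-1}$ in absolute value. Since $a\le m$, every sample satisfies
$${\rm gap}(f_{S,U_{q+1}})\ge1-\frac mD-\Big(1+\frac am\Big)^{-2}\ge\frac{3a}{4m}-\frac mD.$$

**The term $a^{1/4}/\sqrt m$.** The function equal to $y$ on block $j$ and to zero elsewhere is an eigenfunction of the integral operator of $U_I$. Its eigenvalue is
$$\nu_j=\frac{\mathbf 1\{j\in I\}}{2q^2}+\frac{|\{k\in I:k>j\}|}{2q^2D}.$$
The loss of $f_{P,U_I}$ on block $j$ is therefore $(1+a\nu_j)^{-2}$. This is within $2a/D$ of $1-c_0\mathbf 1\{j\in I\}$, where $c_0=1-(1+a/(2q^2))^{-2}\ge3/4$.

Let $m_j$ be the number of training examples in block $j$, and select $I=\{j:m_j>m/q\}$. By (13),
$${\rm gap}(f_{S,U_I})\ge\frac38Y-\frac{4a}D,\qquad Y=\sum_{j=1}^q\Big|\frac{m_j}m-\frac1q\Big|.$$
Each $m_j$ has variance $v\ge m/(2q)\ge1/2$. By (14), $\mathbb EY\ge q\sqrt{v/5}/m$, and by Cauchy–Schwarz, $\mathbb EY^2\le q^2v/m^2$. The Paley–Zygmund inequality gives
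$$\Pr\Big\{Y\ge\frac12\sqrt{\frac q{10m}}\Big\}\ge\frac1{20}.$$
We have $q\ge\sqrt{a/8}$. For $D$ large enough, on this event one of the kernels $U_I$ and $U_{q+1}$ has gap at least $2c(a/m+a^{1/4}/\sqrt m)$, with an absolute constant $c>0$.

**Realization by Gaussians.** For small $\omega>0$, place $(j,s,d)$ at the real number
$$j+s\,\omega^{4j-1}+d\,\omega^{4j+1},$$
and put $\tau_k=\omega^{-8k}$. As $\omega\to0$, the quantity $\tau_k|x-x'|^2$ for distinct points has the following order:

- $\omega^{-8k}$ for points in different blocks;
- $\omega^{8(j-k)-2}$ for points of block $j$ with opposite signs;
- $\omega^{8(j-k)+2}$ for points of block $j$ with the same sign.

Hence $\exp(-\tau_k|x-x'|^2)\to U_k(x,x')$ on the finite support.

Replace each $U_k$ by this Gaussian. The resulting kernels belong to $\mathcal K$. Fitted values depend continuously on the kernel matrix, and only finitely many samples and kernels are involved. The limiting solutions are bounded by one, so their clipped and unclipped gaps agree. For small enough $\omega$, all residuals are therefore at most $3$ in absolute value. On the event above, both gaps of the selected kernel are then at least $c(a/m+a^{1/4}/\sqrt m)$. ∎

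**Remark 3.** Without clipping or a condition on the residuals, the gap can be larger even for one kernel. Let $72\le a\le m$, $K(x,x')=xx'$ and $y\equiv1$. Let $x=1$ with probability $1/a$, and $x=a^{-1/2}$ otherwise. Then $f_{P,K}(x)=wx$, where
$$w=\frac{\mathbb Ex}{\mathbb Ex^2+1/a}\in\Big[\frac{\sqrt a}3,\frac{\sqrt a}2\Big].$$
The loss at $x=1$ exceeds the loss at the other point by at least $a/72$. Let $m_1$ count the training examples with $x=1$. By (14) and the Paley–Zygmund inequality applied to $(m/a-m_1)_+$, we have $m/a-m_1\ge\sqrt{m/(160a)}$ with probability at least $1/80$. On this event, (13) gives ${\rm gap}(f_{S,K})\ge\frac1{72}\sqrt{a/(160m)}$.
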